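\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\bM}{\bar{M}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Exc}{\mathit{Exc}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{The Price of Waiting in LLM Cache Bandits:\\ Tight Excess Regret for Large Caches with Few Valid Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

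\begin{document}
\maketitle

\begin{abstract}
In the LLM cache bandit with heterogeneous query sizes, an answer can enter the cache only when its query arrives. Yang et al.\ give an $\widetilde O(\sqrt{MNT})$ regret bound for cache size $M$, $N$ queries and $T$ rounds, and leave lower bounds in $M$ and $N$ open. Filling an empty cache can already force regret of order $\bM=\min\{M,T\}$. We therefore study the \emph{excess regret}: the regret minus the least regret of a policy that knows the instance and obeys the same rules. We show that every policy has worst-case excess regret $\Omega(\bM\ln\ln\bM/\ln\bM)$, even when there are only two maximal caches and all sizes and costs are known. For instances with fewer than $2^k$ maximal caches, where $k$ is known, we give an algorithm that matches this bound up to an additive $O(k^{1/5}T^{4/5})$. For fixed $k\ge2$ and costs at most $1$, the minimax excess regret is thus $(1+o(1))M\ln\ln M/\ln M$ when $T^{0.81}\le M=o(T)$, and $\Theta(T\ln\ln T/\ln T)$ when $M\ge T$. With equal sizes, or with known sizes and free cache updates, a bounded number of maximal caches gives regret $\widetilde O(\sqrt T)$. The gap arises because the learner must predict how many unseen queries will arrive.
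\end{abstract}

\section{Introduction}

Serving a query with a large language model (LLM) is expensive, and a cache of past answers avoids paying twice. Zhu et al.~\cite{zhu} model the choice of what to cache as a bandit problem in which popularities and costs are unknown. Yang et al.~\cite{yang} extend the model to answers of different sizes and identify two challenges. First, choosing a cache becomes a knapsack problem. Second, a chosen cache cannot be installed at once: the agent has to recommend it and wait for its queries to arrive. Their algorithm VSOCB has regret $\widetilde O(\sqrt{MNT})$. For a lower bound they rely on the $\Omega(\sqrt T)$ of \cite{zhu}, and they point out that it says nothing about $M$ and $N$.

How much of the factor $\sqrt{MN}$ can be removed? A natural candidate to replace it is $\sqrt{\ln|\V|}$, where $\V$ is the \emph{valid set} of \cite{yang}, the family of maximal feasible caches. With known sizes and no waiting, this is achievable (Proposition~\ref{prop:base}). With waiting, it fails for a trivial reason. If $\bM=\min\{M,T\}$ equally likely unit-size queries all fit, every policy pays $\Omega(\bM)$ for first arrivals, although there is nothing to learn. Such a loss is not the learner's fault, since a policy that knows the instance pays it too. We subtract the least regret possible on the instance and call the remainder the \emph{excess regret}. It is the amount by which a better algorithm could lower the regret on that instance.

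One might expect the excess regret to be $\widetilde O(\sqrt{T\ln|\V|})$. We show that it can be almost linear in $T$ when $|\V|=2$. Throughout, costs are at most $1$ and $\varphi(x)=\ln\ln x/\ln x$. Our main contributions are:

1) \textit{A lower bound with two valid caches}: When $\bM$ is large, every policy has excess regret at least $\bM\varphi(\bM)/11$ on some instance with $|\V|=2$, even if it knows all sizes and costs. The constant improves to $1-o(1)$ when $M=o(T)$ (Theorem~\ref{thm:lower}).

2) \textit{A matching algorithm}: Given $k$ with $|\V|<2^k$, and with no knowledge of the queries, sizes or costs, our algorithm has excess regret at most $(1+o(1))\bM\varphi(\bM)+O(k^{1/5}T^{4/5})$ as $\bM\to\infty$ (Theorem~\ref{thm:upper}). The bound does not involve $N$. For $k=o(T)$ it is $o(T)$, however large the cache is.

\medskip
\noindent\textbf{Theoretical Analysis.} For fixed $k\ge 2$, the two theorems determine the minimax excess regret up to a constant factor when $M\ge T^{0.81}$. They determine its leading constant when also $M=o(T)$ (Corollary~\ref{cor:rate}). In this range the bound of \cite{yang} can exceed $T$.

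The results also separate the two challenges. If $|\V|$ is bounded, either challenge alone allows regret $\widetilde O(\sqrt T)$ (Remark~\ref{rem:equal}). Together they raise the excess regret to $\Theta(T\varphi(T))$ for $M\ge T$. Guaranteeing an average excess of $\varepsilon$ per round for such caches then needs a horizon of $\exp(\Theta(\varepsilon^{-1}\ln\varepsilon^{-1}))$ instead of $\widetilde O(\varepsilon^{-2})$. Table~\ref{tab:result} collects the bounds.

\begin{table}[ht]
\caption{Main results and earlier bounds. The last two rows are for large $\bM=\min\{M,T\}$.}
\label{tab:result}
\centering\small
\begin{tabular}{lllll}
\toprule
 & Sizes & Waiting & Measure & Bound\\
\midrule
\cite{zhu} & equal & yes & regret & $\widetilde O(\mathrm{poly}(M,N)\sqrt T)$ and $\Omega(\sqrt T)$\\
\cite{yang} & any & yes & regret & $\widetilde O(\sqrt{MNT})$\\
Prop.~\ref{prop:base} & any, known & no & regret & at most $\sqrt{2T\ln|\V|}$\\
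\midrule
Thm.~\ref{thm:lower} & known, $|\V|=2$ & yes & excess regret & $\Omega(\bM\varphi(\bM))$\\
Thm.~\ref{thm:upper} & unknown, $|\V|<2^k$ & yes & excess regret & $(1+o(1))\bM\varphi(\bM)+O(k^{1/5}T^{4/5})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\textbf{Cache for LLMs:} The closest works are \cite{zhu,yang}, whose model we keep. Liu et al.~\cite{liu} study semantic caching with a charge for each insertion and obtain regret $\widetilde O(\sqrt{NT})$. Li and Li~\cite{lili} prove lower bounds of order $\sqrt T$ in the horizon for adapter caching and routing. Adversarial caching has minimax regret $\Theta(\sqrt{MT})$ for equal sizes and $N\ge 2M$ \cite{paschos}, and unequal sizes are studied in \cite{mhaisen}. These works compare the learner with a fixed cache. The distinction between cold-start and warm-start miss ratios goes back to Easton and Fagin~\cite{easton}, and admission by size is a familiar practice \cite{adaptsize}.

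\textbf{Multi-armed bandit:} Excess regret is a form of policy regret \cite{arora}, since the comparator bears the consequences of its own past actions. A bounded switching cost leaves the regret of a stochastic bandit at $\widetilde O(\sqrt T)$ \cite{cds}. In our problem the cost of a switch is large and unknown, and it is paid gradually over the whole horizon.

\textbf{Unseen species:} Good and Toulmin~\cite{good} asked how many new symbols will appear in $rn$ further draws after $n$ have been observed. Orlitsky, Suresh and Wu~\cite{osw} showed that prediction is possible up to $r$ of order $\ln n$ and no further. For fixed $r>1$, Polyanskiy and Wu~\cite{pw} determined the normalized error to be $n^{-1/(r+1)}$ up to logarithmic factors; see also \cite{eriksson}. We need a growing $r$ and an accuracy at which those factors matter, so we prove the two statistical facts that we use (Lemmas~\ref{lem:extra} and~\ref{lem:priors}). Both follow the complex-analytic approach of \cite{pw}, and the first uses the exponential weight of Carleman's formula \cite{aizenberg}. Our contribution is to show that this prediction problem governs cache learning.

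\section{Problem Setting}

\subsection{Caching with Variable Size Queries}

There is a finite set $\cQ$ of $N$ queries. Query $q$ has a size $S(q)\in\mathbb N_+$, a probability $P(q)>0$, and a random cost in $[c_1,c_2]$ with mean $C^*(q)$, where $c_1>0$. We choose units so that $c_2=1$. For a function $f$ on queries and $B\subseteq\cQ$, we write $f(B)=\sum_{q\in B}f(q)$. A set $B$ is \emph{feasible} if $S(B)\le M$. Let $w(q)=P(q)C^*(q)$, and let $\cM^*$ maximize $w$ over feasible sets. We order queries by size and break ties by a fixed rule, such as their text.

\begin{definition}[Valid set \cite{yang}]
A cache is \emph{valid} if it is feasible and no further query can be added to it. The family of valid caches is $\V$.
\end{definition}

\subsection{Online Learning}

\textbf{Online cache bandit.} The pairs $(q_t,C_t)$ of query and cost are i.i.d. Before round $t$ the agent holds a feasible cache $\cM_t$, and $\cM_1=\emptyset$. It always sees $q_t$. If $q_t\notin\cM_t$, it pays and observes $C_t$ and learns $S(q_t)$. It then chooses a feasible set
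\begin{equation}\label{eq:wait}
\cM_{t+1}\subseteq\cM_t\cup\{q_t\}.
\end{equation}
We call \eqref{eq:wait} the \emph{waiting constraint}. As in \cite{yang}, statistics of evicted queries may be kept.

\textbf{Learning objective.} The gain of a possibly randomized policy $\A$ is $G(\A)=\E\sum_{t=1}^Tw(\cM_t)$. The regret of \cite{yang} is $\Reg(\A)=Tw(\cM^*)-G(\A)$.

\begin{definition}[Excess regret]
For a given instance, let $G^*$ be the supremum of $G$ over all policies that obey \eqref{eq:wait}, including those designed for that instance. The excess regret is
\[
\Exc(\A)=\Reg(\A)-\inf_{\A'}\Reg(\A')=G^*-G(\A).
\]
Let $\mathcal E(M,T,k)=\inf_{\A}\sup\Exc(\A)$. The supremum is over instances with cache size $M$ and $|\V|<2^k$, and $\A$ knows $M$, $T$ and $k$.
\end{definition}

Clearly $0\le\Exc\le\Reg$. To describe the cost of waiting, put
\[
\psi(x)=x-1+e^{-x},\qquad d(q)=C^*(q)\bigl(1-e^{-TP(q)}\bigr),\qquad g(q)=Tw(q)-d(q)=C^*(q)\psi(TP(q)).
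\]
For integers $n\ge0$ and $p\in[0,1]$ we have
\begin{equation}\label{eq:poi}
0\le e^{-np}-(1-p)^n\le ne^{-(n-1)p}p^2/2\le p/2 .
\end{equation}
The policy that recommends a fixed feasible set $B$ and waits gains $\sum_{q\in B}C^*(q)\bigl(TP(q)-1+(1-P(q))^T\bigr)$. By \eqref{eq:poi}, this lies between $g(B)-1/2$ and $g(B)$.

The next two facts are standard in method. They explain why we measure instances by $|\V|$. Proofs are in Appendix~\ref{app:base}.

\begin{proposition}\label{prop:base}
(1) If the sizes are known and any feasible cache can be installed for free before each round, some policy has $\Reg\le\sqrt{2T\ln|\V|}$.
(2) Under the waiting constraint, $\mathcal E(j,T,2j)\ge\sqrt{jT}/10-j$ for $1\le j\le T$. In particular, the excess regret can be linear in $T$ when $\ln|\V|$ is.
\end{proposition}

\begin{remark}\label{rem:equal}
If all sizes are equal and $|\V|>1$, then $N\le|\V|$. For bounded $|\V|$, the bound of \cite{zhu} then gives regret $\widetilde O(\sqrt T)$ under the waiting constraint. So equal sizes and free updates each give the usual rate.
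\end{remark}

\section{Lower Bound with Two Valid Caches}

\subsection{Hard Instances}

A \emph{two-cache instance} has $L\le M$ \emph{small} queries of size $1$, a \emph{large} query $q_\star$ of size $M$, and a query $q_\circ$ of size $M+1$ that stands for uncacheable traffic. Every cost equals $1$. The valid caches are $\{q_\star\}$ and the set of all small queries. Only $P$ is unknown.

\textbf{The knapsack optimum can be the wrong target:} Let $T\ge4L$, let $TP(q)=2$ for each small query, and let $TP(q_\star)=1.5L$. Then $\cM^*$ is the set of small queries. Recommending it gains at most $\psi(2)L<1.14L$, whereas keeping $q_\star$ gains at least $1.5L-1$. So even a policy that is handed $\cM^*$ and waits for it has excess regret $\Omega(L)$.

\textbf{The choice depends on unseen queries:} The value of the small queries is their number of arrivals minus the number of distinct ones among them. After a fraction $\theta$ of the horizon, the second number can be predicted only to within roughly $L^{1-\theta}$. This uncertainty falls to $\theta L$ when $\theta\approx\varphi(L)$.

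\textbf{The choice cannot be postponed for free:} While the agent keeps $q_\star$, it discards small answers that it may later want. While it collects small answers, it loses hits on $q_\star$. Either way it risks a loss of order $\theta L$.

\subsection{Excess Regret Lower Bound}

\begin{theorem}\label{thm:lower}
The following statements hold for every policy, including policies that know all sizes and costs.

(1) There is an absolute constant $M_0$ such that, whenever $\bM=\min\{M,T\}\ge M_0$, some two-cache instance has $\Exc\ge\bM\varphi(\bM)/11$.

(2) For every $\gamma>0$ there is $M_\gamma$ such that, whenever $M\ge M_\gamma$ and $T/M\ge M_\gamma$, some two-cache instance has $\Exc\ge(1-\gamma)M\varphi(M)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It allows the policy to move between the two caches as often as it likes. The only comparators it uses are the two fixed recommendations.

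The refined bound of \cite{yang} replaces $M$ by a parameter $l(M,\cQ)$, which equals $L$ on these instances. Taking $M=T$, we see that no bound of the form $f(|\V|)\,l(M,\cQ)^aN^bT^c$ with $a+b+c<1$ can hold for the excess regret, whatever the function $f$.

\section{Variable Size Cache Bandit with Extrapolation}

\subsection{Algorithm}

Algorithm~\ref{alg:main}, \emph{Extrapolate and Wait} (EAW), is given $M$, $T$ and an integer $k$ with $|\V|<2^k$. It has to make plans for queries that it has never seen and whose sizes it does not know. The next lemma makes this possible.

\begin{lemma}\label{lem:fit}
Suppose $|\V|<2^k$, $s\ge0$ and $S(F)+ks\le M$. Let $U\subseteq\cQ\setminus F$ consist of queries of size at most $s$. Let $D$ be the $k$ largest members of $U$, or all of $U$ if $|U|\le k$. Then $F\cup(U\setminus D)$ is feasible.
\end{lemma}

\textbf{Options:} Let $H$ be the set of queries seen in an initial stage. An \emph{option} is a pair $(F,s)$ with
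\[
F\subseteq H,\qquad s\in\{0\}\cup\{S(q):q\in H\},\qquad S(F)+ks\le M .
\]
Its \emph{pool} is $U_s=\{q\notin H:S(q)\le s\}$, and it recommends the set $R(F,s)=F\cup U_s$. Let $D_s$ be the $k$ largest members of $U_s$, or all of them if there are fewer.

\textbf{Following an option:} The agent first evicts everything outside $R(F,s)$. From then on it admits each arriving member of $R(F,s)$. While the result exceeds the capacity, it evicts the largest pool member present. By Lemma~\ref{lem:fit}, an overfull set contains a member of $D_s$. Hence no member of $R(F,s)\setminus D_s$ is evicted.

\textbf{Waiting at a low threshold:} Raising $s$ keeps the pool answers collected so far, but lowering $s$ discards some of them. While it gathers data, EAW therefore uses the lowest threshold that may still be optimal. This costs about $\bM/T$ per round.

\textbf{Extrapolation:} EAW estimates the waiting cost $d(U_s)$ with the following coefficients.

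\begin{lemma}\label{lem:extra}
For $u>0$ and $m\ge4$, define
\begin{equation}\label{eq:coef}
K(z)=\frac{4z\,e^{u(z-1)}}{(z+1)^2(z-1)},\qquad a_j=\frac1{2\pi i}\int_{m/2-i\infty}^{m/2+i\infty}K(z)\Bigl(1-\bigl(1-\tfrac mz\bigr)^j\Bigr)\,dz .
\end{equation}
The $a_j$ are real, $a_0=0$ and $|a_j|\le4e^{um/2}$. If $x\ge0$ and $X\sim\Poi(x/m)$, then
\[
\bigl|\E a_X-(1-e^{-x})\bigr|\le3e^{-u}\min\{1,x\}.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Extrapolate and Wait (EAW), stopped after round $T$}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $M$, $T$, $k$. Set $\epsilon=(k/T)^{1/5}$, $h=\lceil k/\epsilon^2\rceil$, $n_0=\lceil\epsilon T\rceil$, $u=\ln\ln\bM$, $m=(\ln\bM)/u-2$.
\STATE \textbf{Stage 1.} Keep the cache empty for $h$ rounds. Let $H$ be the set of queries seen.
\STATE \textbf{Stage 2.} Keep it empty for $n_0$ more rounds. Let $\widehat w(q)=\frac1{n_0}\sum_tC_t\I\{q_t=q\}$ over these rounds.
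\STATE Among the options whose value $\widehat w(R(F,s))$ is within $\bM/T$ of the largest, take one $(F_0,s_0)$ with the least threshold.
\STATE \textbf{Stage 3.} Draw $n\sim\Poi(T/m)$ and follow $(F_0,s_0)$ for $n$ rounds. Let $X_q$ count the arrivals of $q$ in this stage, and let $\widetilde C(q)$ be the cost of the first one.
\STATE For each threshold $s$, set $\widehat d(s)=\sum_{q\in U_s:\,X_q\ge1}\widetilde C(q)\,a_{X_q}$, with $a_j$ from \eqref{eq:coef}.
\STATE Let $(F_1,s_1)$ maximize $T\widehat w(R(F,s))-\widehat d(s)$ over the options with $s\ge s_0$.
\STATE \textbf{Stage 4.} Follow $(F_1,s_1)$.
\end{algorithmic}
\end{algorithm}

Stage 3 starts with an empty cache, so each first arrival is a miss and reveals the cost and size needed in line 5. For each threshold $s$, the best $F$ solves a knapsack problem on $H$ with values $\widehat w$ and capacity $M-ks$. Thus at most $h+1$ calls to the exact \texttt{Oracle} of \cite{yang} suffice.

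\subsection{Matching Upper Bound}

\begin{theorem}\label{thm:upper}
There are absolute constants $M_0$ and $C$ such that, if $\bM\ge M_0$ and $|\V|<2^k$, then
\[
\Exc(\mathrm{EAW})\le\bM\,\frac{\ln\ln\bM+C}{\ln\bM}+Ck^{1/5}T^{4/5}.
\]
\end{theorem}

The proofs of the lemmas and the theorem are in Appendix~\ref{app:upper}. The comparison is with every adaptive policy that knows the instance, and not only with fixed recommendations. Since two-cache instances have $|\V|=2$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following.

\begin{corollary}\label{cor:rate}
Let $k\ge2$ and $\bM\to\infty$, and suppose that $k^{1/5}T^{4/5}=o(\bM\varphi(\bM))$. Then
\[
\mathcal E(M,T,k)=\Theta\Bigl(\frac{\bM\ln\ln\bM}{\ln\bM}\Bigr).
\]
If also $M=o(T)$, then
\[
\mathcal E(M,T,k)=(1+o(1))\,\frac{M\ln\ln M}{\ln M}.
\]
\end{corollary}

The hypothesis holds if $k$ is fixed and $M\ge T^{0.81}$. It also holds if $M\ge T$ and $k\le T/\ln^5T$. In the latter case the order of the excess regret is the same for two valid caches as for $2^{T/\ln^5T}$ of them.

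\section{Conclusion}

With heterogeneous sizes and the waiting constraint, the dependence of the regret on the cache size is not only a cost of filling the cache. A term of order $\bM\ln\ln\bM/\ln\bM$ remains after that cost is subtracted, even with two valid caches. For large caches with few valid configurations this term is tight.

Our results have limits. The lower bound exceeds $\sqrt T$ only for caches larger than about $\sqrt T$, so it says nothing new when $M$ is fixed and $T\to\infty$. The algorithm needs a bound on $|\V|$, and we do not claim that its term $k^{1/5}T^{4/5}$ is optimal. For $M\ge T$, we locate the leading constant only between $1/11$ and $1$.

\appendix

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Two priors}

\begin{lemma}\label{lem:priors}
There are absolute constants $c,C>0$ with the following property. For every $u\ge1$ there are probability densities $\nu_+,\nu_-$ on $(0,\infty)$, with equal means and second moments at most $2$, such that:

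(i) $\int\psi\,(\nu_+-\nu_-)\ge cu^{-3}e^{-u}$;

(ii) for every $m\ge1$, the mixtures $p_\pm=\int\Poi(x/m)\,\nu_\pm(x)\,dx$ satisfy $\chi^2(p_+\|p_-)\le Cm^3e^{-um}$.
\end{lemma}

\begin{proof}
For $\Re z>0$ let $\Phi(z)=z^6(1+z)^{-7}e^{-u/z}$. For $r\le3$, the derivative $\Phi^{(r)}$ is a fixed linear combination of terms $u^iz^a(1+z)^{-b}e^{-u/z}$ with $i\le r$, $0\le a\le6$ and $b\ge7$. Since $\max\{1,|z|\}\le|1+z|$,
\begin{equation}\label{eq:Phi}
|\Phi^{(r)}(z)|=O\bigl(u^r|e^{-u/z}|/|1+z|\bigr),\qquad\text{and}\qquad|e^{-u/z}|\le1 .
\end{equation}
We use the Paley--Wiener theorem \cite[Theorem 19.2]{rudin}. It says that a function analytic in $\Re z>0$, whose squared $L^2$ norms on vertical lines have supremum $2\pi B^2<\infty$, is the Laplace transform of a function on $(0,\infty)$ with $L^2$ norm $B$. Hence $\Phi(z)=\int_0^\infty e^{-zx}f(x)\,dx$ with $\|f\|_2=O(1)$. The function $f$ is real because $\Phi$ is real on the positive axis.

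The transform of $-x^3f$ is $\Phi'''$. The same theorem and uniqueness of Laplace transforms give $\|x^3f\|_2=O(u^3)$. By Cauchy--Schwarz, $\int(1+x^2)|f|\le Z:=C_0u^3$ for an absolute constant $C_0\ge1$. Letting $z\downarrow0$ in $\Phi$ and $\Phi'$ shows that $\int f=\int xf=0$.

The density $\rho(x)=3(1+x)^{-4}$ has second moment $1$. Put
\[
\nu_\pm=(1-\lambda)\rho+\frac{|f|\pm f}{2Z},\qquad\lambda=\frac1{2Z}\int|f|\le\frac12 .
\]
These are probability densities with equal means and second moments at most $2$. Moreover $\int\psi\,(\nu_+-\nu_-)=\Phi(1)/Z=2^{-7}e^{-u}/Z$, which proves (i).

For (ii), write $p_+(j)-p_-(j)=\sigma_j/Z$. For $|y|<1$,
\[
\sum_j\sigma_jy^j=\Phi\bigl((1-y)/m\bigr),\qquad\Re\frac1{1-y}\ge\frac12 .
\]
By \eqref{eq:Phi}, this power series and its first two derivatives are $O(u^2e^{-um/2})$ on the unit disc. Parseval's identity gives $\sum_j(j+2)^4\sigma_j^2=O(u^4e^{-um})$.

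Let $\Gamma_{j+1}$ be a Gamma variable with shape $j+1$ and scale $1$. Since $\nu_-\ge\rho/2$, Jensen's inequality gives
\[
p_-(j)\ge\tfrac32m\,\E(1+m\Gamma_{j+1})^{-4}\ge m^{-3}(j+2)^{-4}.
\]
Therefore $\chi^2(p_+\|p_-)=\sum_j\sigma_j^2/(Z^2p_-(j))=O(m^3e^{-um})$.
\end{proof}

\subsection{The gain of an arbitrary policy}

Fix $\Lambda>0$ and $\alpha\in(0,1)$. In the rest of this appendix $L\to\infty$. All asymptotic notation may depend on $\Lambda$ and $\alpha$, but is uniform over policies, over $M\ge L$ and over $T\ge2\Lambda L$.

For a two-cache instance, let $y_q=TP(q)$ and $y_\star=TP(q_\star)$. For $z\ge0$ let
\[
\Psi(z)=\sum_{q\text{ small}}\psi(zy_q),\qquad r(z)=\Psi'(z)=\sum_{q\text{ small}}y_q(1-e^{-zy_q}).
\]
The function $\Psi$ is convex and $\Psi(0)=0$. A \emph{run} is a maximal interval of rounds with $q_\star\notin\cM_t$. Its \emph{length} is its number of rounds divided by $T$. If the runs have lengths $z_1,z_2,\dots$, define the \emph{score}
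\[
\Sigma=y_\star\Bigl(1-\sum_iz_i\Bigr)+\sum_i\Psi(z_i).
\]

\begin{lemma}\label{lem:score}
If $\sum_{q\text{ small}}y_q^2=O(L)$, then every policy satisfies
\[
\Exc\ge\E\bigl[\max\{y_\star,\Psi(1)\}-\Sigma\bigr]-O(L^{3/4}).
\]
\end{lemma}

\begin{proof}
The two fixed recommendations show that $G^*\ge\max\{y_\star,\Psi(1)\}-1$. It remains to prove $G\le\E\Sigma+O(L^{3/4})$.

Let $J=\lceil L^{1/4}\rceil$, and split the rounds into at most $J$ blocks of at most $2T/J$ rounds each. For an interval $I$ of rounds, let $W(I)$ be the sum of $y_q$ over the distinct small queries that arrive in $I$. By \eqref{eq:poi},
\[
\E W(I)\le r(|I|/T)+\sum_{q\text{ small}}y_q^2/T=r(|I|/T)+O(1).
\]
The events that two different queries arrive in $I$ are negatively correlated, because $1-p-p'\le(1-p)(1-p')$. So $W(I)$ has variance $O(L)$. Let $\Xi$ be the largest value of $|W(I)-\E W(I)|$ over the at most $J^2$ unions of consecutive blocks. Then $\E\Xi=O(J\sqrt L)=O(L^{3/4})$.

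A cache that contains $q_\star$ contains nothing else. Hence, if $t$ is the $i$-th round of a run, $\cM_t$ consists of small queries from the preceding $i$ rounds. Those rounds lie in a union of consecutive blocks with at most $i+4T/J$ rounds. Since $r$ is increasing and $O(L)$-Lipschitz,
\[
Tw(\cM_t)\le r\bigl((i-1)/T\bigr)+O(L/J)+\Xi .
\]
Over a run of length $z$, the terms $r((i-1)/T)/T$ sum to at most $\Psi(z)$. Each round outside the runs contributes $y_\star/T$. Thus $\sum_tw(\cM_t)\le\Sigma+O(L^{3/4})+\Xi$ on every sample path.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1: random instances.} Set
\[
u=(1-\alpha)\ln\ln L,\quad m=\frac{(1+\alpha)\ln L}{u},\quad n=\Bigl\lfloor\frac{(1-\alpha)T}m\Bigr\rfloor,\quad\theta=\frac nT,\quad L'=\Bigl\lceil\frac Lu\Bigr\rceil .
\]
Take $\nu_\pm$ from Lemma~\ref{lem:priors}, and let $\mu$ be their common mean. Under the prior $\pm$, give $L'$ fixed small queries independent weights $x_q\sim\nu_\pm$. Call these queries \emph{hidden}. Give the other small queries weight $\Lambda$. Give $q_\star$ and $q_\circ$ the weights
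\[
x_\star=(L-L')\psi(\Lambda)+\tfrac12L'\!\int\psi\,(\nu_++\nu_-),\qquad x_\circ=T-x_\star-(L-L')\Lambda-L'\mu .
\]
We have $x_\circ>0$ for large $L$, because $L'=o(L)$, $\psi(\Lambda)<\Lambda$ and $T\ge2\Lambda L$. Let $X$ be the total weight, so that $\E X=T$, and let $P(q)=x_q/X$.

Put $\Delta=\frac12L'\int\psi\,(\nu_+-\nu_-)$. Lemma~\ref{lem:priors}(i) gives $\Delta=\Omega(Lu^{-4}(\ln L)^{\alpha-1})$. Hence $\theta L=o(\Delta)$, and also $L^{3/4}=o(\theta L)$.

Call the weights \emph{typical} if
\[
|X-T|\le L^{3/4},\qquad\Bigl|\sum_{q\text{ small}}\psi(x_q)-(x_\star\pm\Delta)\Bigr|\le L^{3/4},\qquad\sum_{q\text{ hidden}}x_q^2\le L .
\]
By the inequalities of Chebyshev and Markov, this has probability $1-o(1)$. For typical weights, $\sum_q|y_q-x_q|=|T-X|\le L^{3/4}$, and the hidden weights sum to at most $\sqrt{L'L}=o(L)$. So Lemma~\ref{lem:score} applies. Since $\psi$ is $1$-Lipschitz, we also have, uniformly in $z\in[0,1]$,
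\begin{equation}\label{eq:typ}
\Psi(1)-y_\star=\pm\Delta+O(L^{3/4}),\quad y_\star=(\psi(\Lambda)+o(1))L,\quad r(z)=\bigl(\Lambda(1-e^{-z\Lambda})+o(1)\bigr)L .
\end{equation}

\textbf{Step 2: the first $n$ rounds do not reveal the sign.} Given the weights, let each query arrive according to an independent Poisson process of rate $x_q/m$. The successive arrivals are then i.i.d.\ with law $P$.

Consider the counts in the time interval $[0,1]$. Under each prior they are independent, and only the hidden counts have different laws under the two priors. Since $e^{-um}=L^{-1-\alpha}$, the $\chi^2$ divergence between the two count vectors is at most
\[
(1+Cm^3L^{-1-\alpha})^{L'}-1=o(1).
\]
Given the counts, the order of the arrivals is uniformly random. With probability $1-o(1)$ there are at least $n$ arrivals. Hence the two laws of $(q_1,\dots,q_n)$ are at total variation distance $o(1)$. Sizes and costs carry no further information.

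Let $\tau T$ be the number of rounds up to and including $n$ in the run that contains round $n$. Put $\tau=0$ if $q_\star\in\cM_n$. Then $\tau\in[0,\theta]$ is determined by the first $n$ queries and the policy's randomness, so
\begin{equation}\label{eq:tau}
|\E_+\tau-\E_-\tau|=o(\theta).
\end{equation}

\textbf{Step 3: the loss under the prior $+$.} Take typical weights, and let $z=\theta-\tau$. No run crosses the boundary after round $zT$. By convexity, $\Psi(z')\le z'\Psi(z'')/z''$ for $0<z'\le z''$. Applying this to the runs on each side of the boundary gives
\[
\Sigma\le\max\{y_\star z,\Psi(z)\}+\max\{y_\star(1-z),\Psi(1-z)\}.
\]
By \eqref{eq:typ}, $\Psi(z)\le zr(\theta)\le y_\star z$ and $\Psi(1-z)\ge\Psi(1)-\theta r(1)\ge y_\star$. Therefore
\[
\Psi(1)-\Sigma\ge\Psi(1)-\Psi(1-z)-y_\star z\ge z\bigl(r(1-\theta)-y_\star\bigr)=(\theta-\tau)(\kappa_++o(1))L,
\]
where $\kappa_+=1-(1+\Lambda)e^{-\Lambda}>0$.

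\textbf{Step 4: the loss under the prior $-$.} Take typical weights again. Now $y_\star-\Psi(1)\ge\theta y_\star$. The function $z\mapsto y_\star z-\Psi(z)$ is concave and nonnegative on $[0,1]$, and $y_\star-\Sigma$ is its sum over the run lengths. If $\tau>0$, some run has length in $[\tau,1]$. Hence, for every value of $\tau$,
\[
y_\star-\Sigma\ge\min\{y_\star\tau-\Psi(\tau),\;y_\star-\Psi(1)\}\ge\tau\bigl(y_\star-r(\theta)\bigr)=\tau(\kappa_-+o(1))L,
\]
where $\kappa_-=\psi(\Lambda)$.

\textbf{Step 5: averaging.} The excess regret is nonnegative on atypical instances. So Lemma~\ref{lem:score} and Steps 3 and 4 give
\[
\E_+\Exc\ge\kappa_+L(\theta-\E_+\tau)-o(\theta L),\qquad\E_-\Exc\ge\kappa_-L\,\E_-\tau-o(\theta L).
\]
Average these with weights proportional to $\kappa_-$ and $\kappa_+$, and use \eqref{eq:tau}. It follows that some instance has
\[
\Exc\ge\Bigl(\kappa(\Lambda)\frac{(1-\alpha)^2}{1+\alpha}-o(1)\Bigr)L\varphi(L),\qquad\kappa(\Lambda)=\frac{\kappa_+\kappa_-}{\kappa_++\kappa_-}.
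\]
For (1), take $\Lambda=2$, $L=\lfloor\bM/4\rfloor$ and $\alpha$ small, and note that $\kappa(2)>0.38>4/11$. For (2), take $L=M$, $\Lambda$ large and $\alpha$ small, and note that $\kappa(\Lambda)\to1$ as $\Lambda\to\infty$. \qed

\section{Proof of the Upper Bound}\label{app:upper}

We assume $k\le T$, since otherwise the theorem is trivial. Then $\epsilon\le1$ and $\epsilon T=k^{1/5}T^{4/5}\ge k$. Constants in this appendix are absolute.

We use the following form of the bounded differences inequality \cite{blm}. Let $Z_1,\dots,Z_p$ be functions of $t$ independent variables, each of which changes by at most $c$ when one variable changes. Then
\begin{equation}\label{eq:bd}
\E\max_i(Z_i-\E Z_i)\le c\sqrt{(t\ln p)/2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:fit}}

Suppose that $F\cup(U\setminus D)$ is not feasible. Then $|D|=k$. For any $I\subseteq D$, the set $F\cup I$ is feasible. Add members of $U\setminus D$ to it until one fails to fit, which must happen. At that point no member of $D\setminus I$ fits either, since each is at least as large. So any valid cache that extends the current set meets $D$ exactly in $I$. This gives $2^k$ different valid caches, a contradiction. \qed

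\subsection{Proof of Lemma~\ref{lem:extra}}

The $a_j$ are real by conjugate symmetry, and clearly $a_0=0$. On the line $z=m/2+iy$ we have $|1-m/z|=1$ and $|K(z)|\le4e^{um/2}/(1+y^2)$. Hence $|a_j|\le4e^{um/2}$.

Let $f(z)=1-e^{-x/z}$. Since $\E(1-m/z)^X=e^{-x/z}$, Fubini's theorem shows that $\E a_X$ is the integral of $Kf/(2\pi i)$ along that line. For $\Re z\ge0$ we have $|f(z)|\le\min\{2,x/|z|\}$. In the strip $0\le\Re z\le m/2$, the product $Kf$ is $O(|z|^{-2})$ at infinity and tends to $0$ at the origin. Its only pole there is at $z=1$, with residue $f(1)=1-e^{-x}$. Moving the contour to the imaginary axis gives
\[
|\E a_X-f(1)|\le\frac1{2\pi}\int_{\mathbb R}\frac{4|y|e^{-u}}{(1+y^2)^{3/2}}\min\Bigl\{2,\frac x{|y|}\Bigr\}\,dy\le\frac4\pi e^{-u}\min\{2,x\}\le3e^{-u}\min\{1,x\}.\qed
\]

\subsection{Fixed recommendations are nearly optimal}

\begin{lemma}\label{lem:informed}
If $|\V|<2^k$, then $G^*\le\max_{B\in\V}g(B)+O(\epsilon T)$.
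\end{lemma}

\begin{proof}
Let $J=\lceil1/\epsilon\rceil$ and $b=\lfloor T/J\rfloor\ge1$. Call $q$ \emph{heavy} if $P(q)>J/T$, and \emph{light} otherwise. There are at most $T/J$ heavy queries.

Fix an offset $o\in\{1,\dots,b\}$. Put $t_0=1$ and $t_j=o+(j-1)b$ for $1\le j\le J$. Let $I_j$ be the set of queries that arrive in rounds $t_{j-1},\dots,t_j-1$. For a sequence $\mathbf B=(B_1,\dots,B_J)\in\V^J$, define $A_0=\emptyset$, $A_j=B_j\cap(A_{j-1}\cup I_j)$, and
\[
Z(\mathbf B)=b\sum_{j=1}^J\Bigl(\sum_{q\in B_j\text{ heavy}}w(q)+\sum_{q\in A_j\text{ light}}w(q)\Bigr).
\]
On any sample path of any policy, we can choose valid caches $B_j\supseteq\cM_{t_j}$. Then \eqref{eq:wait} gives $\cM_{t_j}\subseteq A_j$ by induction. Hence
\begin{equation}\label{eq:path}
b\sum_{j=1}^Jw(\cM_{t_j})\le\max_{\mathbf B}Z(\mathbf B).
\end{equation}

Fix $\mathbf B$, and suppose that $q$ lies in $r$ of its sets. If $q$ is heavy, it contributes at most $(r/J)(g(q)+1)$ to $Z(\mathbf B)$.

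Suppose that $q$ is light, and put $\beta(t)=1-(1-P(q))^t$. If $B_j$ is the $i$-th set that contains $q$, then $q\in A_j$ requires an arrival of $q$ in the $ib$ rounds before $t_j$. Since $\beta$ is increasing, the expected contribution of $q$ is at most
\[
bw(q)\sum_{i=1}^r\beta(ib)\le\frac rJ\,bw(q)\sum_{i=1}^J\beta(ib)\le\frac rJ\,w(q)\Bigl(\sum_{t=0}^{T-1}\beta(t)+b\Bigr)\le\frac rJ\bigl(g(q)+bw(q)\bigr).
\]
Summing over all queries gives $\E Z(\mathbf B)\le\frac1J\sum_jg(B_j)+2T/J\le\max_Bg(B)+2\epsilon T$.

Changing one arrival affects the membership of at most two queries in the sets $A_j$. It therefore changes $Z(\mathbf B)$ by at most $2bJ\cdot J/T\le2J$. There are fewer than $2^{kJ}$ sequences, so \eqref{eq:bd} gives
\[
\E\max_{\mathbf B}Z(\mathbf B)\le\max_Bg(B)+2\epsilon T+O(\sqrt{J^3kT})=\max_Bg(B)+O(\epsilon T).
\]
Averaging \eqref{eq:path} over $o$ bounds the gain in the first $Jb$ rounds. The remaining rounds gain less than $J=O(\epsilon T)$.
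\end{proof}

\subsection{Options nearly cover every cache}

\begin{lemma}\label{lem:cover}
(i) For every fixed feasible $B$, $\E\min_{(F,s)}P(B\setminus R(F,s))\le3\epsilon$, where the minimum is over options.

(ii) The quantity $\eta=\max\{P(D):D\subseteq\cQ\setminus H,\ |D|\le k\}$ satisfies $\E\eta\le\epsilon$.
\end{lemma}

\begin{proof}
(i) Let $j=\lceil\sqrt{kh}\rceil\ge k$. If $|B\cap H|<j$, take the option $(B\cap H,0)$ and put $D=\emptyset$. Otherwise consider the $j$ largest members of $B\cap H$. Let $s$ be the least of their sizes, and let $D$ be the $k$ least probable of them. Then $((B\cap H)\setminus D,\,s)$ is an option, because $S(D)\ge ks$. In both cases $P(D)\le k/j$.

Any other query of $B$ that the option omits lies outside $H$, and fewer than $j$ members of $B\cap H$ are larger than it. Suppose that an independent $(h+1)$-th draw is such a query. Then it occurs exactly once among the $h+1$ draws, and it is among the $j$ largest distinct members of $B$ drawn. At most $j$ of the draws have this property. By exchangeability, the expected total probability of these queries is at most $j/(h+1)$. Finally, $k/j+j/(h+1)\le3\sqrt{k/h}\le3\epsilon$.

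(ii) By Cauchy--Schwarz, $\E\eta^2\le k\sum_qP(q)^2(1-P(q))^h\le k/h\le\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Choose $M_0$ so that $m\ge4$. Extend the i.i.d.\ sequence beyond round $T$, and let EAW run for $T$ \emph{main rounds} after Stage 2. This overstates its gain by at most $h+n_0=O(\epsilon T)$. Stage 3 occupies the first $n'=\min\{n,T\}$ main rounds. If $n>T$, we still define $\widehat d$ and $(F_1,s_1)$ from $n$ terms of the extended sequence. Write $R_i=R(F_i,s_i)$. Below, $s$ ranges over the thresholds of options.

\textbf{Step 1: estimation errors.} Let $\xi$ be the largest value of $|\widehat w(R(F,s))-w(R(F,s))|$ over options. There are at most $(h+1)2^h$ options, so \eqref{eq:bd}, applied given $H$, yields
\[
\E\xi=O(\sqrt{h/n_0})=O(\epsilon).
\]

Lemma~\ref{lem:fit} gives $|U_s|\le M+k$. A nonempty pool requires $s\ge1$ and hence $k\le M$. Therefore
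\begin{equation}\label{eq:pool}
d(U_s)\le\bM+k,\qquad\sum_{q\in U_s}\min\{1,TP(q)\}\le2\bM .
\end{equation}

Condition on the first two stages. The counts $X_q\sim\Poi(TP(q)/m)$ are independent. Given the counts, the costs $\widetilde C(q)$ are independent with means $C^*(q)$. So the terms $\widetilde C(q)a_{X_q}$, read as $0$ when $X_q=0$, are independent. By Lemma~\ref{lem:extra}, the term for $q$ has mean within $3e^{-u}\min\{1,TP(q)\}$ of $d(q)$. Its second moment is at most $16e^{um}\min\{1,TP(q)\}$.

The pools are nested, so Doob's $L^2$ maximal inequality applies to the centered sums. Let $\zeta=\max_s|\widehat d(s)-d(U_s)|$. Using \eqref{eq:pool} and $e^{um}=\bM e^{-2u}$, we obtain
\[
\E\zeta\le6\bM e^{-u}+2\sqrt{32e^{um}\bM}\le18\bM/\ln\bM .
\]

\textbf{Step 2: the gain of EAW.} Call an arrival \emph{protected} if it is a member of $R_0\setminus D_{s_0}$ arriving in Stage 3, or a member of $R_1\setminus D_{s_1}$ arriving in Stage 4. Each option is chosen before its stage begins. So the expected total cost of the protected arrivals is at least $\E[n'w(R_0)+(T-n')w(R_1)-T\eta]$.

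A member of $H$ has at most one protected miss in each stage. A query outside $H$ has protected arrivals only if it lies in $U_{s_1}$. It has at most one protected miss in total, because $U_{s_0}\subseteq U_{s_1}$ and the change of option does not evict it. Thus the expected cost of the protected misses is at most $2h+\E Y(s_1)$, where
\[
Y(s)=\sum_{q\in U_s}C^*(q)\,\I\{q\text{ arrives in the main rounds}\}.
\]
By \eqref{eq:poi}, $\E[Y(s)\mid H]\le d(U_s)+1/2$. Applying \eqref{eq:bd} to the at most $h+1$ thresholds gives
\[
\E Y(s_1)\le\E\,d(U_{s_1})+O(\sqrt{hT})=\E\,d(U_{s_1})+O(\epsilon T).
\]

Line 3 of the algorithm ensures $w(R_0)\ge w(R_1)-\bM/T-2\xi$, and $\E n'\le T/m$. Put $v(F,s)=Tw(R(F,s))-d(U_s)$. Combining these bounds with Lemma~\ref{lem:cover}(ii), we get
\begin{equation}\label{eq:gain}
G(\mathrm{EAW})\ge\E\,v(F_1,s_1)-\bM/m-O(\epsilon T).
\end{equation}

\textbf{Step 3: the final option is nearly best.} Every option with $s\ge s_0$ satisfies $v(F,s)\le v(F_1,s_1)+2T\xi+2\zeta$.

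Let $(\widehat F,\widehat s)$ maximize $\widehat w(R(F,s))$, so that $\widehat s\ge s_0$. An option with $s<s_0$ fails the test in line 3. By \eqref{eq:pool}, it satisfies
\[
v(F,s)\le Tw(R(F,s))\le Tw(R(\widehat F,\widehat s))-\bM+2T\xi\le v(\widehat F,\widehat s)+k+2T\xi .
\]
Hence $v(F_1,s_1)\ge\max_{(F,s)}v(F,s)-4T\xi-2\zeta-k$.

Let $B$ maximize $g$ over $\V$. Since $0\le g(q)\le TP(q)$, every option satisfies
\[
v(F,s)\ge g(R(F,s))\ge g(B)-TP(B\setminus R(F,s)).
\]
Lemma~\ref{lem:cover}(i) and Step 1 now give $\E\,v(F_1,s_1)\ge g(B)-36\bM/\ln\bM-O(\epsilon T)$. With \eqref{eq:gain} and Lemma~\ref{lem:informed}, this yields
\[
\Exc(\mathrm{EAW})\le\frac{\bM}m+\frac{36\bM}{\ln\bM}+O(\epsilon T).
\]
The theorem follows because $1/m=(\ln\ln\bM+O(1))/\ln\bM$. \qed

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

(1) We use the EXP4 argument of \cite{auer}. Run exponential weights over $\V$ with learning rate $\lambda$, and draw $\cM_t$ from the current distribution $p_t$. Let $o_t=\sum_Bp_t(B)\I\{q_t\notin B\}$. Estimate the loss of $B$ by
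\[
\widehat\ell_t(B)=C_t\,\I\{q_t\notin\cM_t\}\,\I\{q_t\notin B\}/o_t,
\]
read as $0$ when $o_t=0$. This estimate is observable, nonnegative and unbiased, and $\E\sum_Bp_t(B)\widehat\ell_t(B)^2\le1$. The standard bound for exponential weights gives $\Reg\le(\ln|\V|)/\lambda+\lambda T/2$. Optimizing $\lambda$ proves the claim.

(2) We use Assouad's method. Take $M=j$ and $j$ pairs of queries with unit sizes and unit costs, so that $|\V|=\binom{2j}j<2^{2j}$. In each pair, assign the probabilities $(1\pm\delta)/(2j)$ in a uniformly random order, where $\delta=\sqrt{j/(6T)}$. A feasible cache $B$ loses at least $\delta|B\triangle\cM^*|/(2j)$ per round.

Reversing one pair changes the law of the query sequence by a Kullback--Leibler divergence of at most $3T\delta^2/j=1/2$. By Pinsker's inequality, each query lies in $\cM_t\triangle\cM^*$ with probability at least $1/4$. So the average regret of any policy is at least $T\delta/4\ge\sqrt{jT}/10$. Recommending $\cM^*$ has regret at most $j$, which gives the bound. It is linear in $T$ for $j=\lfloor T/400\rfloor$. \qed

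\end{document}
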